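# Kernel Methods Learn Linear Models and a Few Quadratic Features in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the sample size is proportional to the dimension, kernel regression is known to behave like linear regression for covariates that are built from independent coordinates or satisfy a concentration inequality. We determine what it learns without such structure. We assume only moments of order $2+\varepsilon$ for the one-dimensional projections and for the fluctuation of the norm. For every such distribution, and a class of kernels that includes the neural tangent kernel, kernel ridge regression is equivalent to linear ridge regression with $m+1$ explicit quadratic features added, where $m\to\infty$ arbitrarily slowly. We give a necessary and sufficient condition for dropping these features. For normalized inputs and kernels with a nonzero quadratic term, it is exactly the weak law of large numbers for quadratic forms. The equivalence holds uniformly along gradient descent, and it is false for $\varepsilon=0$.

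## 1 Introduction

Wide neural networks trained by gradient descent behave like kernel methods (Jacot et al., 2018). This raises the question of what a kernel method can learn from $n$ samples in dimension $p$ when $n$ and $p$ are comparable. Sahraee-Ardakan et al. (2022) study covariates $x=\Sigma^{1/2}z$, where $z$ has i.i.d. entries with $5+\varepsilon$ moments. Their main theorem states that kernel ridge regression then makes the same predictions as a linear ridge regression. They close by calling for richer data models.

In this work the coordinates may be arbitrarily dependent. The training pairs $(x_i,y_i)$ and the test pair $(x_{\rm ts},y_{\rm ts})$ are independent copies of $(x,y)\in\mathbb R^p\times\mathbb R$, whose law depends on $p$. Put
$$\Sigma=\mathbb E\,xx^\top,\qquad \tau_p=\frac{\operatorname{tr}\Sigma}{p},\qquad \rho(x)=\frac{\|x\|^2-\operatorname{tr}\Sigma}{\sqrt p}.$$

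**Proportional limit without independence.** We let $p\to\infty$ under three assumptions.

**A1** (Moments) We have $\tau_p\to\tau>0$. For some constants $\varepsilon\in(0,1]$ and $C$,
$$\sup_{\|w\|=1}\mathbb E|\langle w,x\rangle|^{2+\varepsilon}\le C,\qquad \mathbb E|\rho(x)|^{2+\varepsilon}\le C .$$
The variables $y^2$ are uniformly integrable over $p$.

**A2** (Proportional asymptotics) The ratio $p/n$ has a limit in $(0,\infty)$.

**A3** (Kernel) For a fixed function $g$, the kernel
$$K(x,x')=g\Big(\frac{\|x\|^2}{p},\frac{\langle x,x'\rangle}{p},\frac{\|x'\|^2}{p}\Big)$$
is symmetric and positive semidefinite for every $p$. The function $g$ is $C^2$ near $(\tau,0,\tau)$, positive at that point, and continuous at $(\tau,\tau,\tau)$.

The condition on $\rho$ is empty for normalized inputs, meaning $\|x\|^2=p$. Under these assumptions we show:

> *Kernel regression gains a few quadratic features over linear regression, and nothing else.*

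### 1.1 Summary of Contributions

1. We identify the model learned by kernel ridge regression for every distribution satisfying A1. It is a ridge regression on $x$, on $\rho(x)$, and on the leading principal components of $xx^\top$.
2. We characterize exactly when the extra features can be dropped. This also corrects the theorem of Sahraee-Ardakan et al. (2022), since for some smooth kernels $\rho$ is needed even with Gaussian data.
3. We prove that the equivalence holds uniformly over all iterations of gradient descent.
4. For Gaussian process targets, we show that the plain linear model is asymptotically Bayes optimal for every input distribution satisfying A1.

### 1.2 Prior work

El Karoui (2010) linearized kernel matrices in operator norm, under independent coordinates or concentration of measure. The analyses of kernel regression by Liang and Rakhlin (2020), Elkhalil et al. (2020) and Bartlett et al. (2021) build on this approximation. So does that of Sahraee-Ardakan et al. (2022), which is the work closest to ours and supplies our kernel class and ridge parameters. Latourelle-Vigeant et al. (2026) linearize a kernel regression problem for diffusion models under a functional inequality for the data. These results give sufficient conditions. Under A1 the operator norm approximation can fail even when the predictors are equivalent (Section 6.3), so a different argument is required.

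Another line of work takes $n$ polynomial in $p$. It treats spherical data (Ghorbani et al., 2021) and data built from independent coordinates (Donhauser et al., 2021; Pandit et al., 2024; Kaushik et al., 2025). Misiakiewicz and Saeed (2024) obtain general risk formulas under concentration hypotheses on the kernel eigenfunctions. We keep $n\asymp p$ and remove the structural hypotheses on the data.

Both kinds of extra feature have precedents in special models. Terms depending on the norm appear in Theorem 2.2 of El Karoui (2010) and in Hu et al. (2020). For Gaussian mixtures, Couillet and Benaych-Georges (2016), Mai and Couillet (2018) and Liao and Couillet (2019) showed how the derivatives of the kernel govern its sensitivity to differences between class covariances. Our result shows that effects of these two kinds are the only ones possible under A1.

Concentration of quadratic forms is a classical hypothesis for the Marchenko–Pastur law (Bai and Zhou, 2008). For isotropic vectors, Yaskov (2015) showed that it characterizes the validity of that law for all orthogonal projections of the data.

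## 2 Kernel Methods Learn Augmented Linear Models

Fix $\lambda>0$ and let $\mathcal H$ be the reproducing kernel Hilbert space of $K$. With all derivatives evaluated at $(\tau,0,\tau)$, define
$$c_1=g(\tau,0,\tau),\quad c_2=\partial_2g,\quad c_3=\partial_1\partial_3g-\frac{(\partial_1g)^2}{c_1},\quad c_4=\tfrac12\partial_2^2g,$$
and $c_0=g(\tau,\tau,\tau)-c_1-c_2\tau$. These five constants are nonnegative (Lemma A.1). Put $\mu=\lambda+c_0$.

Consider the quadratic form $A\mapsto\operatorname{Var}(x^\top Ax)/p$ on symmetric matrices with the Frobenius inner product. Let $\nu_1\ge\nu_2\ge\cdots$ be its eigenvalues and $A_1,A_2,\dots$ orthonormal eigenvectors. Define
$$Q(x)=\frac{xx^\top-\Sigma}{\sqrt p},\qquad q_j(x)=\langle A_j,Q(x)\rangle ,$$
so that $q_j$ has mean zero and variance $\nu_j$. We use the feature maps
$$\Phi_{\rm lin}=\sqrt{c_2}\,x,\qquad \Phi_m=\big(\sqrt{c_2}\,x,\ \sqrt{c_3}\,\rho,\ \sqrt{c_4}\,q_1,\dots,\sqrt{c_4}\,q_m\big),$$
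and compare two models.

1. The kernel model $\hat f_{\rm krr}$ minimizes
$$\sum_i(y_i-f(x_i))^2+\lambda\|f\|_{\mathcal H}^2. \tag{1}$$
2. The ridge model $\hat f_\Phi=\hat b+\langle\hat\theta,\Phi\rangle$ minimizes
$$\sum_i\big(y_i-b-\langle\theta,\Phi(x_i)\rangle\big)^2+\mu\big(b^2/c_1+p\|\theta\|^2\big). \tag{2}$$

We write $\hat f_{\rm lin}$ and $\hat f_m$ for the two choices of $\Phi$. Then $\hat f_{\rm lin}$ is the linear model of Sahraee-Ardakan et al. (2022). Their $c_0,c_1$ differ from ours by $o(1)$, which changes nothing in the proof of Theorem 2.1.

Given the law of $x$, we call two models *equivalent* if their difference at $x_{\rm ts}$ tends to zero in probability for every choice of labels allowed by A1. We also use the shell and norm
$$\Omega=\{x:|\rho(x)|\le p^{1/2-\varepsilon/8}\},\qquad \|f\|_\Omega^2=\mathbb E[f(x)^2\mid x\in\Omega].$$
The shell has probability $1-o(1/p)$.

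**Theorem 2.1.** *Assume A1–A3 and let $m=m(p)=o(p)$.*

*(i) If $m\to\infty$, however slowly, then $\hat f_{\rm krr}$ and $\hat f_m$ are equivalent.*

*(ii) In general, $\hat f_{\rm krr}$ and $\hat f_m$ are equivalent if and only if $c_4\nu_{m+1}\to0$.*

*(iii) The models $\hat f_{\rm krr}$ and $\hat f_{\rm lin}$ are equivalent if and only if $c_4\nu_1\to0$ and $c_3\,\mathbb E\rho^2\to0$.*

*When equivalence holds, $\|\hat f_{\rm krr}-\hat f_\Phi\|_\Omega\to0$ in probability. When it fails, it fails for a noiseless label equal to one of the omitted features.*

*Proof.* See Appendix D. ∎

We call $\Phi$ *admissible* if it meets the corresponding condition in (ii) or (iii). The next result shows that (ii) implies (i), and it interprets (iii).

**Proposition 2.2.** *Under A1, $\nu_j\le C\big(j^{-\varepsilon/(2+\varepsilon)}+p^{-\varepsilon/8}\big)$ for all $j$ and all large $p$. Moreover, $\nu_1\to0$ if and only if*
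$$\frac{x^\top Bx-\operatorname{tr}(\Sigma B)}{p}\to0\quad\text{in probability} \tag{3}$$
*for every sequence of symmetric matrices $B$ with operator norm $\|B\|\le1$.*

*Proof.* See Appendix A.4. ∎

**Remark 1.** Suppose $c_4>0$, and that either the inputs are normalized or $c_3=0$. Then the kernel and linear models are equivalent exactly when the weak law (3) holds. We have $c_3=0$ whenever $g(a,0,a')$ factorizes. This covers inner product kernels, the Gaussian kernel, and the ReLU neural tangent kernel without biases.

**Remark 2.** Let $x=\Sigma^{1/2}z$ as in Sahraee-Ardakan et al. (2022), with $\|\Sigma\|$ bounded and $\tau>0$. For $r\ge2$ one has $\mathbb E|z^\top Bz-\operatorname{tr}B|^r\le C_r\mathbb E|z_1|^{2r}\|B\|_F^r$ (Bai and Silverstein, 2010, Lemma B.26). Hence the inputs satisfy A1 with $\varepsilon=1/2$. The identity
$$\operatorname{Var}(z^\top Bz)=2\sum_{i\ne j}B_{ij}^2+(\mathbb Ez_1^4-1)\sum_iB_{ii}^2$$
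gives $\nu_1=O(1/p)$ and $\mathbb E\rho^2\ge\min(2,\mathbb Ez_1^4-1)\tau_p^2$. So in that model $\hat f_{\rm krr}$ is always equivalent to $\hat f_0$. If $\mathbb Ez_1^4>1$, it is equivalent to $\hat f_{\rm lin}$ if and only if $c_3=0$.

**Remark 3.** Convergence in $\|\cdot\|_\Omega$ implies that the squared test errors on $\Omega$ agree asymptotically. We restrict to $\Omega$ because A3 puts no bound on $g$ away from it.

## 3 Linear Dynamics at All Times

Run gradient descent from zero, with step size $\eta>0$, on one half of each objective. For (1) we work in $\mathcal H$, and for (2) in the coordinates $(b/\sqrt{c_1},\sqrt p\,\theta)$. Let $f^k_{\rm krr}$ and $f^k_\Phi$ be the predictors after $k$ steps. Both Hessians have top eigenvalue $(c_1+o_P(1))n$, so the stability threshold is asymptotically $\eta=2/(c_1n)$.

**Theorem 3.1.** *Assume A1–A3. If $\Phi$ is admissible and $\limsup\eta nc_1<2$, then*
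$$\sup_{k\ge0}\|f^k_{\rm krr}-f^k_\Phi\|_\Omega\to0\quad\text{in probability.}$$

*Proof.* See Appendix E. ∎

**Remark 4.** The corresponding statement of Sahraee-Ardakan et al. (2022) fixes $k$. Uniformity matters because, at a stable step size, the first $o(n)$ iterations fit only a constant.

## 4 Optimality of Linear Models Without Independence

Now let $y=f^*(x)+\xi$. Here $f^*$ is a jointly measurable centered Gaussian process with covariance $K$, shared by all samples and independent of the inputs. The noise is independent $\mathcal N(0,\sigma^2)$ with $\sigma>0$.

Condition on the training set and on $x_{\rm ts}$. Let $\mathcal E_{\rm opt}(x_{\rm ts})$ be the smallest expected squared error of any predictor, and let $\mathcal E_{\rm lin}(x_{\rm ts})$ be that of $\hat f_{\rm lin}$ with $\lambda=\sigma^2$.

**Theorem 4.1.** *If the inputs and the kernel satisfy A1–A3, then $\mathcal E_{\rm lin}(x_{\rm ts})-\mathcal E_{\rm opt}(x_{\rm ts})\to0$ in probability.*

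*Proof.* See Appendix F. ∎

Neither (3) nor a condition on $c_3$ is needed here. The extra features matter for particular targets, but a Gaussian process gives them vanishing weight.

## 5 Sketch of Proofs

Bold letters denote evaluation on the training set, so $\mathbf K=(K(x_i,x_j))_{ij}$ and $\boldsymbol\Phi$ has rows $\Phi(x_i)$. Put
$$L(x,x')=c_1+\langle\Phi(x),\Phi(x')\rangle/p .$$
The two models have the dual forms
$$\hat f_{\rm krr}=\sum_j\hat\alpha_jK(\cdot,x_j),\qquad \hat f_\Phi=\sum_j\beta_jL(\cdot,x_j),$$
where $\hat\alpha=(\mathbf K+\lambda I)^{-1}\mathbf y$ and $\beta=(\mathbf L+\mu I)^{-1}\mathbf y$.

### 5.1 Degeneracy of the kernel at a fresh point

We measure a kernel $W$ on $\Omega\times\Omega$ with one argument integrated out:
$$N(W)=\frac1{\sqrt p}\Big(\sup_{\|\alpha\|\le1}\Big\|\sum_j\alpha_jW(\cdot,x_j)\Big\|_\Omega+\sup_{x'\in\Omega}\|W(\cdot,x')\|_\Omega\Big).$$

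**Proposition 5.1.** *Assume A1–A3, let $\Phi$ be admissible, and condition the inputs to lie in $\Omega$. There are a deterministic function $h$ and a deterministic symmetric kernel $W$ with*
$$K(x,x')=h(x)h(x')\big[L(x,x')+W(x,x')/p\big]\quad\text{on }\Omega\times\Omega .$$
*They satisfy $\sup_\Omega|h-1|\to0$ and $|W|\le Cp$. Also $N(W)\to0$ and $W(x,x)/p\to c_0$ in probability.*

*Proof.* See Appendix B. ∎

### 5.2 Equivalence and its converse

The matrix $\mathbf W/p-c_0I$ need not be small. A leave-one-out argument shows that it is small when applied to the particular vector $\beta$. Hence $\beta$, after rescaling by $h$, nearly solves the kernel equations. A stability estimate turns this into closeness of the predictors.

For the converse, we compare two nested ridge models. If their test predictions agree, then so do their leave-one-out residuals, and therefore their optimal objective values. This is impossible when the label is a feature that only the larger model has.

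## 6 Examples and Counterexamples

### 6.1 The norm feature is needed for Gaussian data

Let $x\sim\mathcal N(0,I)$ and $K(x,x')=(1+\|x-x'\|^2/p)^{-1}$. All assumptions of Sahraee-Ardakan et al. (2022) hold, but $c_3=1/27$ and $\mathbb E\rho^2=2$. By Theorem 2.1, $\hat f_{\rm krr}$ is equivalent to $\hat f_0$ and not to $\hat f_{\rm lin}$.

In fact, for $y=\sqrt{c_3}\,\rho(x)$ the kernel predictor stays away from every affine function. By the Sherman–Morrison formula, the coefficient of this feature in $\hat f_0$ is $v/(1+v)$, with $v$ as in (11) below. There we show $1/v=O_P(1)$. By symmetry, $\rho$ is uncorrelated with all affine functions on $\Omega$, and the claim follows.

### 6.2 No fixed number of features suffices

Split the coordinates into $k$ equal blocks, with $k$ fixed. Choose one block uniformly, fill it with independent uniform signs times $\sqrt k$, and set the other coordinates to zero. Then $\Sigma=I$, $\|x\|^2=p$, and A1 holds.

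The diagonal and off-diagonal parts of $x^\top Ax$ are uncorrelated. The first depends only on the block and gives $\nu_1=\dots=\nu_{k-1}=1$. The second has variance at most $2k\|A\|_F^2$, so $\nu_k\le2k/p$. When $c_4>0$, exactly $k-1$ of the features $q_j$ are therefore needed. Thus $m\to\infty$ cannot be replaced by a fixed $m$ in Theorem 2.1(i).

### 6.3 Equivalence without operator norm linearization

Let $x$ be uniform on a 4-wise independent family of $O(p^2)$ sign vectors (Alon et al., 1986). Then A1 holds, $\rho=0$ and $\nu_1\le2/p$. So $\hat f_{\rm krr}$ and $\hat f_{\rm lin}$ are equivalent.

With probability bounded away from zero, two inputs $x_i,x_j$ coincide. Both $\mathbf K$ and $\mathbf L$ then annihilate $e_i-e_j$, and $\|\mathbf K-\mathbf L-c_0I\|\ge c_0$.

### 6.4 Two moments are not enough

Let $n=p$, $x=\sqrt p\,e_l$ with $l$ uniform, and $y=(-1)^l$. Then A1 holds with $\varepsilon=0$. Take $K=1+t+t^3$ with $t=\langle x,x'\rangle/p$. Here $c_0=c_1=c_2=1$ and $c_3=c_4=0$, so every $\hat f_m$ equals $\hat f_{\rm lin}$.

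Put $b=\sum_j\hat\alpha_j$ and $b'=\sum_j\beta_j$. At a point that occurs exactly once in the training set, the dual equations give
$$\hat f_{\rm krr}=b+\frac{2(y-b)}{2+\lambda},\qquad \hat f_{\rm lin}=b'+\frac{y-b'}{2+\lambda}.$$
The difference is $y/(2+\lambda)$ plus a constant. For each sign of $y$, such points have limiting mass $1/(2e)$. The models are therefore not equivalent.

## 7 Conclusions

In the proportional regime and under A1, dependence between coordinates helps a kernel method in only one way. It lets the method fit the few quadratic forms whose variance is unusually large. Learning anything richer requires leaving these assumptions, for example through an unbounded covariance spectrum, large fluctuations of the norm, or more samples. Our results concern a fixed ridge $\lambda>0$ and do not cover interpolation.

## References

- Alon, N., Babai, L., Itai, A. (1986). A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms*.
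- Bai, Z., Silverstein, J. (2010). *Spectral Analysis of Large Dimensional Random Matrices*. Springer.
- Bai, Z., Zhou, W. (2008). Large sample covariance matrices without independence structures in columns. *Statistica Sinica*.
- Bartlett, P., Montanari, A., Rakhlin, A. (2021). Deep learning: a statistical viewpoint. *Acta Numerica*.
- Couillet, R., Benaych-Georges, F. (2016). Kernel spectral clustering of large dimensional data. *Electron. J. Stat.*
- Donhauser, K., Wu, M., Yang, F. (2021). How rotational invariance of common kernels prevents generalization in high dimensions. arXiv:2104.04244.
- El Karoui, N. (2010). The spectrum of kernel random matrices. *Ann. Statist.*
- Elkhalil, K., Kammoun, A., Zhang, X., Alouini, M.-S., Al-Naffouri, T. (2020). Risk convergence of centered kernel ridge regression with large dimensional data. arXiv:1904.09212.
- Ghorbani, B., Mei, S., Misiakiewicz, T., Montanari, A. (2021). Linearized two-layers neural networks in high dimension. *Ann. Statist.*
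- Hu, W., Xiao, L., Adlam, B., Pennington, J. (2020). The surprising simplicity of the early-time learning dynamics of neural networks. *NeurIPS*.
- Jacot, A., Gabriel, F., Hongler, C. (2018). Neural tangent kernel: convergence and generalization in neural networks. *NeurIPS*.
- Kaushik, C., Romberg, J., Muthukumar, V. (2025). A general technique for approximating high-dimensional empirical kernel matrices. arXiv:2511.03892.
- Latourelle-Vigeant, H., Chewi, S., Pooladian, A.-A., Sous, J., Misiakiewicz, T. (2026). Generalization, memorization, and overfitting for diffusion models trained in the lazy high-dimensional regime. arXiv:2608.23938.
- Liang, T., Rakhlin, A. (2020). Just interpolate: kernel "ridgeless" regression can generalize. *Ann. Statist.*
- Liao, Z., Couillet, R. (2019). A large dimensional analysis of least squares support vector machines. arXiv:1701.02967.
- Mai, X., Couillet, R. (2018). A random matrix analysis and improvement of semi-supervised learning for large dimensional data. arXiv:1711.03404.
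- Misiakiewicz, T., Saeed, B. (2024). A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator. Preprint.
- Pandit, P., Wang, Z., Zhu, Y. (2024). Universality of kernel random matrices and kernel regression in the quadratic regime. arXiv:2408.01062.
- Sahraee-Ardakan, M., Emami, M., Pandit, P., Rangan, S., Fletcher, A. (2022). Kernel methods and multi-layer perceptrons learn linear models in high dimensions. arXiv:2201.08082.
- Schoenberg, I. J. (1942). Positive definite functions on spheres. *Duke Math. J.*
- Tikhomirov, K. (2018). Sample covariance matrices of heavy-tailed distributions. *IMRN*; arXiv:1606.03557.
- Yaskov, P. (2015). The necessary and sufficient conditions in the Marchenko–Pastur theorem. arXiv:1511.02711.

# Appendix

## A Preliminaries

Throughout, $p$ is large and $C,c>0$ are constants independent of $p$. We write $a=\|x\|^2/p$ and $t=\langle x,x'\rangle/p$. A prime on a function of $x$ means evaluation at $x'$.

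### A.1 Reduction to the shell

With $\delta=p^{-\varepsilon/8}$, assumption A1 gives
$$\mathbb E\big[(p+\rho^2)1_{\Omega^c}\big]\le2\delta^{-2}(\delta\sqrt p)^{-\varepsilon}\,\mathbb E|\rho|^{2+\varepsilon}\le Cp^{-\varepsilon/8}. \tag{4}$$
Both $\|x\|^4/p$ and $\|Q\|_F^2$ are at most $C(p+\rho^2)$, so (4) controls them as well.

By (4), all $n+1$ inputs lie in $\Omega$ with probability tending to one. We may therefore draw the samples from the law conditioned on $x\in\Omega$, and we do so everywhere except in Appendix A.4. The objects $\Sigma,\tau_p,\rho,q_j,\nu_j$ keep their original definitions. Conditioning preserves the moment bounds and the uniform integrability in A1. It changes the means and variances of $\rho$ and the $q_j$ by $o(1)$.

On $\Omega$ we have $a\to\tau$ uniformly, $|t|\le C$, and
$$\sup_{x\in\Omega}\mathbb E_{x'}|t|^{2+\varepsilon}\le Cp^{-1-\varepsilon/2}. \tag{5}$$
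Also $|K(x,x')|\le\sqrt{K(x,x)K(x',x')}\le C$ there, and $K(x_1,x_2)\to c_1$ in probability. Hence
$$\mathbb E\|\mathbf K-c_1\mathbf 1\mathbf 1^\top\|_F^2=o(n^2). \tag{6}$$

### A.2 The kernel

Put $g_0(a,a')=g(a,0,a')$ and $g_1(a,a')=\partial_2g(a,0,a')$.

**Lemma A.1.** *The kernels $g_0,g_1$ are positive semidefinite on a neighborhood of $\tau$, and $c_0,\dots,c_4\ge0$.*

*Proof.* Fix finitely many $a_i$ near $\tau$, real weights $\gamma_i$, and a small $s>0$. In a large dimension $p$, take the points
$$\sqrt p\,\big(\omega\sqrt s\,e_0+\sqrt{a_i-s}\,e_{i,\omega,l}\big),\qquad \omega=\pm1,\quad l\le M,$$
where all the vectors $e$ are orthonormal. Give them weights $\omega\gamma_i/M$. The diagonal terms contribute $O(1/M)$ to the quadratic form of $K$. Letting $M\to\infty$ gives
$$\sum_{i,j}\gamma_i\gamma_j\,[g(a_i,s,a_j)-g(a_i,-s,a_j)]\ge0 .$$
Dividing by $2s$ and letting $s\to0$ proves the claim for $g_1$. Taking $s=0$ and weights $\gamma_i/M$ proves it for $g_0$. It follows that
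$$0\le g_0(a,a)-g_0(a,\tau)^2/c_1=(c_3+o(1))(a-\tau)^2\qquad(a\to\tau),$$
so $c_3\ge0$.

Continuity of $g$ at $(\tau,\tau,\tau)$ makes the feature map of $K$ continuous on the sphere $a=\tau$. So $t\mapsto g(\tau,t,\tau)$ is continuous on $[-\tau,\tau]$. By Schoenberg (1942), a continuous function that is positive semidefinite on spheres of all dimensions is a power series $\sum_jb_jt^j$ with all $b_j\ge0$. Thus $c_2=b_1$, $c_4=b_2$ and $c_0=\sum_{j\ge2}b_j\tau^j$ are nonnegative. ∎

### A.3 Feature maps

For a map $F$ from $\Omega$ to a Hilbert space, define the seminorms
$$S(F)=\sup_{\|v\|\le1}\|\langle v,F\rangle\|_\Omega,\qquad \Gamma(F)=\frac1{\sqrt p}\Big(\sup_{\|\alpha\|\le1}\Big\|\sum_j\alpha_jF(x_j)\Big\|+\sup_\Omega\|F\|\Big).$$
We use three rules.

- **(R1)** $N(\langle F,G'\rangle)\le S(F)\Gamma(G)$.
- **(R2)** If $|W_1|\le W_2$ pointwise, then $N(W_1)\le N(W_2)$. Multiplying a kernel by $\varphi(x)\psi(x')$ multiplies $N$ by at most $\sup|\varphi|\sup|\psi|$.
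- **(R3)** Replacing $F(x)$ by $u(x)\otimes F(x)$ multiplies $S$ and $\Gamma$ by at most $\sup\|u\|$.

The first two follow directly from the definitions. For the third, expand $u=(u_k)$ and a test tensor $B=(B_k)$ in an orthonormal basis. Then $\langle B,u\otimes F\rangle^2\le\|u\|^2\sum_k\langle B_k,F\rangle^2$, which gives the bound on $S$. The bound on $\Gamma$ follows from
$$\Big\|\sum_j\alpha_j\,u(x_j)\otimes F(x_j)\Big\|^2=\sum_k\Big\|\sum_j\alpha_ju_k(x_j)F(x_j)\Big\|^2 .$$

**Lemma A.2.** *Let $F$ be any of $1,x,\rho,Q,\Phi_{\rm lin},\Phi_m$. Then $\|F\|^2\le Cp$ on $\Omega$, $\ \sup_{\|v\|\le1}\mathbb E|\langle v,F\rangle|^{2+\varepsilon}\le C$, and $\Gamma(F)=O_P(1)$, uniformly in $m$.*

*Proof.* The cases $1$ and $\rho$ are immediate. For $x$, only the bound on $\Gamma$ needs proof.

We use the following consequence of Tikhomirov (2018, Theorem 1). Suppose a vector in $\mathbb R^p$ is centered and isotropic, has norm at most $C\sqrt p$, and has one-dimensional marginals bounded in $L^{2+\varepsilon}$. Then a matrix of $O(p)$ independent copies has operator norm $O(\sqrt p)$ with probability at least $1-1/p$.

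Let $\Sigma_\Omega\preceq C_0I$ be the second moment matrix of $x$ on $\Omega$. Let $\omega$ be an independent random sign and $z$ an independent uniform sign vector. The cited result applies to $z$ and to
$$C_0^{-1/2}\big(\omega x+(C_0I-\Sigma_\Omega)^{1/2}z\big).$$
The triangle inequality then gives $\Gamma(x)=O_P(1)$.

Next, $Q=(x/\sqrt p)\otimes x-\Sigma/\sqrt p$ and $\|\Sigma\|_F\le C\sqrt p$. So $\|Q\|_F^2\le Cp$, and $\Gamma(Q)=O_P(1)$ by (R3). For $\|A\|_F\le1$ we have $|\langle A,Q\rangle|\le C\|Ax\|+C$. Minkowski's inequality over the rows of $A$ bounds $\|Ax\|^2$ in $L^{1+\varepsilon/2}$. This proves the moment bound for $Q$.

Finally, $\Phi_{\rm lin}$ and $\Phi_m$ consist of multiples of $x$, $\rho$ and an orthogonal projection of $Q$. ∎

We write $F_k=(x/\sqrt p)^{\otimes(k-1)}\otimes x$, so that $\langle F_k,F_k'\rangle=pt^k$. By (R3), $S(F_k)\le C$ and $\Gamma(F_k)=O_P(1)$ for fixed $k$. The second moment operator of $F_k$ has the same nonzero eigenvalues as the integral operator with kernel $pt^k$.

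### A.4 Proof of Proposition 2.2

By (4), the variance under the original law satisfies
$$\operatorname{Var}(x^\top Ax)/p\le\|\langle A,F_2\rangle\|_\Omega^2+Cp^{-\varepsilon/8}\|A\|_F^2 .$$
It therefore suffices to bound the $j$th eigenvalue of the integral operator with kernel $w=pt^2$ under the conditioned law.

Put $s=1+\varepsilon/2$. By (5), $\sup_x\mathbb E_{x'}w^s\le C$. The kernel $w1_{w>R}$ has operator norm at most $CR^{1-s}$ by Schur's test. The kernel $w1_{w\le R}$ has squared Hilbert–Schmidt norm at most $CR^{2-s}$. So the $j$th eigenvalue is at most
$$CR^{1-s}+C(R^{2-s}/j)^{1/2}.$$
Taking $R=j^{1/s}$ proves the first claim.

We now work under the original law. The variable in (3) has variance at most $\nu_1\|B\|_F^2/p\le\nu_1$. So $\nu_1\to0$ implies (3).

Conversely, assume (3) and fix $R$. Split $A_1=A_\le+A_>$ according to whether an eigenvalue has modulus at most $R/\sqrt p$. Applying (3) to $\sqrt pA_\le/R$ shows that $\langle A_\le,Q\rangle\to0$ in probability. The nuclear norm of $A_>$ is at most $\sqrt p/R$, so $\mathbb E|\langle A_>,Q\rangle|\le2\|\Sigma\|/R$. Since $R$ is arbitrary, $q_1\to0$ in probability. By Lemma A.2 and (4), $q_1^2$ is uniformly integrable. Hence $\nu_1=\mathbb Eq_1^2\to0$. ∎

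## B Proof of Proposition 5.1

In this section, $o(1)$ terms are uniform on $\Omega\times\Omega$. Write
$$K=g_0(a,a')+g_1(a,a')\,t+c_4t^2+e(x,x').$$
For each $\epsilon>0$ and all large $p$,
$$|e|\le\epsilon t^2+C_\epsilon t^4 . \tag{7}$$
For small $|t|$ this is Taylor's theorem and continuity of $\partial_2^2g$. For the remaining $t$ it holds because all terms are bounded.

Define
$$g_0^\perp(a,a')=g_0(a,a')-\frac{g_0(a,\tau_p)\,g_0(a',\tau_p)}{g_0(\tau_p,\tau_p)} .$$
This function vanishes when either argument equals $\tau_p$, and its mixed derivative is $c_3+o(1)$. Integrating that derivative gives $p\,g_0^\perp=(c_3+o(1))\rho\rho'$.

Direct expansion gives $pt^2=\langle Q,Q'\rangle+u+u'$, where $u(x)=(x^\top\Sigma x-\frac12\operatorname{tr}\Sigma^2)/p$ is bounded on $\Omega$. Set
$$h(x)=\frac{g_0(a,\tau_p)+c_4u(x)/p}{\sqrt{c_1\,g_0(\tau_p,\tau_p)}} .$$
Then $h\to1$ uniformly, and $c_1hh'=g_0-g_0^\perp+c_4(u+u')/p+o(1/p)$.

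First let $\Phi=\Phi_m$, and put $Q_>=\sum_{j>m}q_jA_j$. The identities above give $p(K-c_1hh')=\langle\Phi,\Phi'\rangle+W_0$, where
$$W_0=(g_1-c_2)\langle x,x'\rangle+c_4\langle Q_>,Q'\rangle+pe+o(1)\rho\rho'+o(1).$$
We show that $N$ tends to zero in probability on each term.

- By Lemma A.1, $g_1(a,a')=\langle v_a,v_{a'}\rangle$ for vectors $v_a$ in a Hilbert space. Continuity of $g_1$ gives $v_a\to v_\tau$ as $a\to\tau$. The first term equals
$$\langle(v_a-v_\tau)\otimes x,\ v_{a'}\otimes x'\rangle+\langle v_\tau\otimes x,\ (v_{a'}-v_\tau)\otimes x'\rangle ,$$
so (R1), (R3) and Lemma A.2 apply.
- We have $S(Q_>)^2\le2\nu_{m+1}$. So (R1) bounds the second term by $c_4\sqrt{2\nu_{m+1}}\,\Gamma(Q)=o_P(1)$.
- Schur's test and (5) give $S(F_4)^2\le\sup_x\mathbb E_{x'}pt^4\le Cp^{-\varepsilon/2}$. By (7), (R2) and (R1),
$$N(pe)\le\epsilon S(F_2)\Gamma(F_2)+C_\epsilon S(F_4)\Gamma(F_4).$$
Let $p\to\infty$ and then $\epsilon\to0$.
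- The last two terms are handled by (R2), since $N(|\rho||\rho'|)$ and $N(1)$ are $O_P(1)$.

For $\Phi=\Phi_{\rm lin}$, take $m=0$ and add $c_3\rho\rho'$ to $W_0$. Its contribution is at most $c_3S(\rho)\Gamma(\rho)=o_P(1)$ by admissibility.

Now put
$$W=p\Big(\frac K{hh'}-L\Big)=\frac{W_0}{hh'}+\Big(\frac1{hh'}-1\Big)\langle\Phi,\Phi'\rangle .$$
Since $1/(hh')-1=(1/h-1)/h'+(1/h'-1)$, rules (R1) and (R2) give $N(W)=o_P(1)$. Both $K$ and $L$ are bounded, so $|W|\le Cp$. Finally,
$$W(x,x)/p=K(x,x)/h^2-c_1-\|\Phi\|^2/p .$$
The nonnegative variable $\|\Phi\|^2/p-c_2a$ has mean at most $C(m+1)/p\to0$. Hence $W(x,x)/p\to c_0$ in probability. ∎

## C Technical Lemmas

**Lemma C.1.** *Let $W$ be as in Proposition 5.1 and let $\beta\in\mathbb R^n$ be random. Suppose that for each $i$ there is a vector $\beta^{(i)}$, determined by the samples other than the $i$th, with*
$$\beta^{(i)}_i=0,\qquad\|\beta^{(i)}\|^2\le Cn,\qquad\mathbb E\|\beta-\beta^{(i)}\|^{2+\varepsilon}\le C .$$
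*Then $\|(\mathbf W/p-c_0I)\beta\|=o_P(\sqrt n)$.*

*Proof.* By Cauchy–Schwarz, the $i$th coordinate has modulus at most $|U_i|+R_i^{1/2}\|\beta-\beta^{(i)}\|$, where
$$U_i=\frac1p\sum_{j\ne i}\mathbf W_{ij}\beta_j^{(i)},\qquad R_i=\Big(\frac{\mathbf W_{ii}}p-c_0\Big)^2+\sum_{j\ne i}\frac{\mathbf W_{ij}^2}{p^2}.$$

Let $N^{(i)}\le N(W)$ be the same seminorm computed without $x_i$. Integrating first over $x_i$ gives
$$\mathbb E\big[U_i^21_{N(W)\le\epsilon}\big]\le\mathbb E\big[U_i^21_{N^{(i)}\le\epsilon}\big]\le C\epsilon^2 .$$
So $\mathbb P(n^{-1}\sum_iU_i^2>\epsilon)\le\mathbb P(N(W)>\epsilon)+C\epsilon$ for every $\epsilon>0$. Hence $\sum_iU_i^2=o_P(n)$.

The first term of $R_i$ is bounded and tends to zero in probability. Given $x_i$, the other terms are independent, nonnegative and bounded by $C$. Their total conditional mean is $o(1)$ uniformly in $x_i$, because the second, deterministic term of $N(W)$ tends to zero. Expanding the power shows that $\mathbb ER_i^k\to0$ for every fixed integer $k\ge1$. Hölder's inequality now gives $\mathbb E[R_i\|\beta-\beta^{(i)}\|^2]\to0$, uniformly in $i$. ∎

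From now on $D=\operatorname{diag}(h(x_i))$, so that $\mathbf K=D(\mathbf L+\mathbf W/p)D$ and $\|D-I\|\to0$.

**Lemma C.2.** *Assume A1–A3 and put $f_\alpha=\sum_j\alpha_jK(\cdot,x_j)$. There is $\Lambda=O_P(1)$, depending only on the inputs, such that for all $\alpha\in\mathbb R^n$ simultaneously,*
$$\Big\|f_\alpha-\frac{\mathbf 1^\top\mathbf K\alpha}n\Big\|_\Omega\le\frac{\Lambda\|\alpha\|+o(1)\|\mathbf K\alpha\|}{\sqrt n}, \tag{8}$$
$$\|f_\alpha\|_\Omega\le\Lambda\|(\mathbf K+I)\alpha\|/\sqrt n . \tag{9}$$
*The same holds for $L$ in place of $K$, whether or not $\Phi$ is admissible.*

*Proof.* Apply Proposition 5.1 with $m=\lceil\sqrt p\rceil$, which is admissible by Proposition 2.2. Put $V=\langle\Phi,\Phi'\rangle+W$. Then $N(V)=O_P(1)$. Lemma A.2, together with Lemma C.1 for $\beta=\mathbf 1$ and $\beta^{(i)}=\mathbf 1-e_i$, gives $\|\mathbf V\mathbf 1\|=O_P(p\sqrt n)$.

With $b=c_1\mathbf 1^\top D\alpha$ we have
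$$f_\alpha/h=b+\frac1p\sum_j(D\alpha)_jV(\cdot,x_j).$$
The last term has norm at most $N(V)\|D\alpha\|/\sqrt p$. Averaging the identity over the training inputs gives
$$\Big|b-\frac{\mathbf 1^\top D^{-1}\mathbf K\alpha}n\Big|\le\frac{\|\mathbf V\mathbf 1\|\,\|D\alpha\|}{np}=O_P(1)\frac{\|\alpha\|}{\sqrt n}.$$
Since $h\to1$ uniformly, (8) follows. It implies (9), after enlarging $\Lambda$, because $\mathbf K\succeq0$. For $L$, repeat the argument with $h=1$ and $V=\langle\Phi,\Phi'\rangle$. ∎

## D Proof of Theorem 2.1

Part (i) follows from part (ii) and Proposition 2.2. We prove (ii) and (iii) together.

Put $H=\mathbf L+\mu I$ and $\beta=H^{-1}\mathbf y$. Let $f^{(i)}$ be the ridge fit (2) without sample $i$. Let $\beta^{(i)}$ be its dual vector, with a zero inserted in position $i$. Comparing the two linear systems gives the standard leave-one-out identity
$$\beta-\beta^{(i)}=r_iH^{-1}e_i,\qquad r_i=y_i-f^{(i)}(x_i). \tag{10}$$

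### D.1 Sufficiency

Let $\Phi$ be admissible. Both estimators are linear in $\mathbf y$, and by (9) each has norm at most $C\Lambda\|\mathbf y\|/\sqrt n$. Apply this to the labels $y1_{|y|>B}$. By uniform integrability, their contribution tends to zero in probability as $B\to\infty$, uniformly for large $p$. So we may assume $|y|\le B$.

We check the hypotheses of Lemma C.1. Clearly $\|\beta^{(i)}\|\le B\sqrt n/\mu$. Write $f^{(i)}=b+\langle\theta,\Phi\rangle$. Its objective value is at most that of the zero function. So $\|\theta\|\le C$, and the average fitted value has modulus at most $2B$. Thus $|b|\le C(1+\|\bar\Phi\|)$, where $\bar\Phi$ is the mean of $\Phi(x_j)$ over $j\ne i$.

We have $\|\mathbb E\Phi\|\le S(\Phi)\le C$. The centered summands of $\bar\Phi$ are independent and have norm at most $C\sqrt p$. Expanding the fourth power gives
$$\mathbb E\|\bar\Phi-\mathbb E\Phi\|^4\le Cn^2p^2/n^4\le C .$$
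Since $x_i$ is independent of $(b,\theta)$, Lemma A.2 gives $\mathbb E|r_i|^{2+\varepsilon}\le C$. By (10), $\|\beta-\beta^{(i)}\|\le|r_i|/\mu$. So Lemma C.1 applies.

Put $\gamma=D^{-1}\beta$. Using $\mathbf L\beta=\mathbf y-\mu\beta$, we obtain
$$(\mathbf K+\lambda I)(\gamma-\hat\alpha)=(D-I)\mathbf y+D(\mathbf W/p-c_0I)\beta+\lambda(D^{-1}-D)\beta .$$
The right side has norm $o_P(\sqrt n)$. By (9), $\|f_\gamma-\hat f_{\rm krr}\|_\Omega=o_P(1)$. On the other hand,
$$f_\gamma=h\cdot\Big(\hat f_\Phi+\frac1p\sum_j\beta_jW(\cdot,x_j)\Big).$$
The second term in parentheses has norm at most $N(W)\|\beta\|/\sqrt p=o_P(1)$. Also $\|\hat f_\Phi\|_\Omega=O_P(1)$ and $h\to1$ uniformly. Hence $\|\hat f_{\rm krr}-\hat f_\Phi\|_\Omega=o_P(1)$. Markov's inequality, conditionally on the training set, gives convergence at $x_{\rm ts}$.

### D.2 Necessity

Suppose $\Phi$ is not admissible. Along a subsequence, some omitted feature $\zeta$ has variance at least $c>0$. In case (ii) it is $\sqrt{c_4}\,q_{m+1}$. In case (iii) it is $\sqrt{c_3}\,\rho$ or $\sqrt{c_4}\,q_1$, and we set $m=0$. Take $y=\zeta(x)$. This label satisfies A1 by Lemma A.2 and (4).

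Let $\Phi_+=\Phi_{m+\lceil\sqrt p\rceil}=(\Phi,\Psi)$. This map is admissible. The block $\Psi$ has $o(p)$ coordinates, one of which is $\zeta$. Suppose for contradiction that $\hat f_{\rm krr}-\hat f_\Phi$ tends to zero in probability at $x_{\rm ts}$. By Appendix D.1, so does $\hat f_{\Phi_+}-\hat f_\Phi$.

Form all matrices from $n+1$ samples, so that leaving one out reproduces the test situation. Mark the objects belonging to $\Phi_+$ with a plus sign. Then $r_1-r_1^+=o_P(1)$, and $r_1=O_P(1)$ by (9).

We have $H_+=H+\boldsymbol\Psi\boldsymbol\Psi^\top/p$. So $\Delta=H^{-1}-H_+^{-1}$ is positive semidefinite, with rank $o(p)$ and norm at most $1/\mu$. Exchangeability gives $\mathbb E\Delta_{11}=\mathbb E\operatorname{tr}\Delta/(n+1)\to0$. By (10),
$$\beta_1-\beta_1^+=\Delta_{11}r_1+(H_+^{-1})_{11}(r_1-r_1^+)=o_P(1).$$
This difference is bounded in $L^2$, by exchangeability and $\|\beta-\beta^+\|\le\|\mathbf y\|/\mu$. Since $y_1$ is bounded in $L^{2+\varepsilon}$, we get $\mathbb E|y_1(\beta_1-\beta_1^+)|\to0$. Summing over the samples shows that $\mathbf y^\top\Delta\mathbf y/p=o_P(1)$.

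However, $H_+\succeq H+\mathbf y\mathbf y^\top/p$, so the Sherman–Morrison formula gives
$$\frac{\mathbf y^\top\Delta\mathbf y}p\ge\frac{v^2}{1+v},\qquad v=\frac{\mathbf y^\top H^{-1}\mathbf y}p . \tag{11}$$
Let $\mathbf z$ be $\mathbf y$ minus its sample mean, so that $\mathbf z\perp\mathbf 1$. By Cauchy–Schwarz,
$$v\ge\frac{(\mathbf y^\top\mathbf z)^2}{p\,\mathbf z^\top H\mathbf z}\ge\frac{\|\mathbf z\|^2/p}{\mu+\|\boldsymbol\Phi\|^2/p}.$$
The weak law of large numbers gives $\|\mathbf z\|^2/n=\operatorname{Var}\zeta+o_P(1)$. The last denominator is $O_P(1)$ by Lemma A.2. So $1/v=O_P(1)$, and (11) yields a contradiction. ∎

## E Proof of Theorem 3.1

Put $\mathbf M=\mathbf L+c_0I$. By induction on $k$, the dual vectors of $f^k_{\rm krr}$ and $f^k_\Phi$ are $\varphi_k(\mathbf K)\mathbf y$ and $\varphi_k(\mathbf M)\mathbf y$, where
$$\varphi_k(s)=\frac{1-(1-\eta(s+\lambda))^k}{s+\lambda}.$$
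Let $\mathbf u=\mathbf 1/\sqrt n$. By (6) and Lemma A.2, both $\mathbf K/n$ and $\mathbf M/n$ are within $o_P(1)$ of $c_1\mathbf u\mathbf u^\top$ in operator norm. So with probability tending to one, $0<\eta(s+\lambda)\le2-c$ on both spectra. Fix $T_0>0$.

**Late iterations: $k\eta\ge T_0$.** For $\psi\in C[0,\infty]$, put $\varphi(s)=\psi(s)/(s+1)$. Consider the $K$-predictor with dual vector $\varphi(\mathbf K)\mathbf y$ and the $L$-predictor with dual vector $\varphi(\mathbf M)\mathbf y$. Let $d(\psi)$ be their distance in $\|\cdot\|_\Omega$.

By (9), $d$ is a seminorm with $d(\psi)\le O_P(1)\|\psi\|_\infty$, uniformly in $\psi$. So the functions with $d(\psi)=o_P(1)$ form a closed subspace. By Theorem 2.1, this subspace contains $(s+1)/(s+\ell)$ for every $\ell>0$. It therefore contains $1$, and $1/(s+\ell)$ for $\ell\ne1$. By partial fractions and passage to the limit, it contains all powers of $1/(s+2)$. The Weierstrass theorem shows that it is all of $C[0,\infty]$. A finite net then makes the convergence uniform on compact sets of functions.

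The functions
$$\psi_T(s)=\frac{s+1}{s+\lambda}\big(1-e^{-T(s+\lambda)}\big),\qquad T\in[T_0,\infty],$$
form a compact set. Moreover $k\ge T_0/\eta\to\infty$, and $\sup_{0\le z\le2-c}|(1-z)^k-e^{-kz}|\to0$ as $k\to\infty$. So $(s+1)\varphi_k(s)-\psi_{k\eta}(s)\to0$ uniformly on the spectra. Another use of (9) proves the claim for these $k$.

**Early iterations: $k\eta<T_0$.** For $\alpha=\varphi_k(\mathbf K)\mathbf y$ we have $\|\alpha\|\le T_0\|\mathbf y\|$ and $\|\mathbf K\alpha\|\le2\|\mathbf y\|$. Also
$$\mathbf K\alpha=\mathbf y-(I-\eta(\mathbf K+\lambda I))^k\mathbf y-\lambda\alpha .$$
The spectral measure of $(\mathbf K+\lambda I)/n$ at $\mathbf u$ converges in probability to the point mass at $c_1$. The functions $z\mapsto(1-\eta nz)^k$ are bounded by one on the spectrum. They are uniformly Lipschitz near $c_1$, because $k\xi|1-\xi|^{k-1}$ is bounded over $k\ge1$ and $0\le\xi\le2-c$. Hence
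$$\sup_k\big\|(I-\eta(\mathbf K+\lambda I))^k\mathbf u-(1-\eta nc_1)^k\mathbf u\big\|=o_P(1).$$
By (8), $f^k_{\rm krr}$ is within $T_0O_P(1)+o_P(1)$ of the constant $(1-(1-\eta nc_1)^k)\,\mathbf 1^\top\mathbf y/n$. The $O_P(1)$ factor depends on neither $k$ nor $T_0$. The same argument, using $\mathbf M+\lambda I=\mathbf L+\mu I$, gives the same constant for $f^k_\Phi$. Letting $T_0\to0$ completes the proof. ∎

## F Proof of Theorem 4.1

The posterior mean is $\hat f_{\rm krr}$ with $\lambda=\sigma^2$. Therefore
$$\mathcal E_{\rm lin}(x_{\rm ts})-\mathcal E_{\rm opt}(x_{\rm ts})=\big(\hat f_{\rm lin}(x_{\rm ts})-\hat f_{\rm krr}(x_{\rm ts})\big)^2 .$$
By (6), $\kappa^2:=n^{-2}\mathbb E\|\mathbf K+\sigma^2I-c_1\mathbf 1\mathbf 1^\top\|_F^2\to0$. Choose $m\to\infty$ with $m\kappa\to0$ and $m=o(p)$.

Given $f^*$, the samples are i.i.d. The conditional third absolute moment of the label on $\Omega$ is $O_P(1)$, since $K(x,x)\le C$ there. Theorem 2.1(i) holds for every sequence of label laws with this moment at most a given constant, so it holds uniformly over such laws. Hence $\|\hat f_{\rm krr}-\hat f_m\|_\Omega=o_P(1)$.

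It remains to compare $\hat f_m$ with $\hat f_{\rm lin}$. Write $\Phi_m=(\Phi_{\rm lin},\Psi)$. Let $H,\beta$ belong to $\Phi_{\rm lin}$, let $H_+,\beta^+$ belong to $\Phi_m$, and put $w=\boldsymbol\Psi^\top\beta/p$. The resolvent identity gives $\beta^+=\beta-H_+^{-1}\boldsymbol\Psi w$. So $\hat f_m-\hat f_{\rm lin}$ equals $\langle w,\Psi\rangle$ minus the $\Phi_m$-ridge fit to the labels $\boldsymbol\Psi w$. By Lemma A.2 and (9), its norm is $O_P(1)\|w\|$.

Given the inputs, $\beta$ is centered with covariance $H^{-1}(\mathbf K+\sigma^2I)H^{-1}$. Since $H\succeq c_1\mathbf 1\mathbf 1^\top$ and $H\succeq\mu I$, we have $c_1\|H^{-1}\mathbf 1\|^2\le1/\mu$. So this covariance has operator norm $O_P(1+n\kappa)$. Also $\|\boldsymbol\Psi\|_F^2=O_P(mn)$. It follows that
$$\mathbb E\big[\|w\|^2\mid x_1,\dots,x_n\big]=O_P(m/p+m\kappa)=o_P(1).$$
Thus $\|\hat f_{\rm krr}-\hat f_{\rm lin}\|_\Omega=o_P(1)$, and the theorem follows. ∎
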